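# Limits on Reducing the DOP Model to a PCFG

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (1996) reduced the Data-Oriented Parsing (DOP) model to a probabilistic context-free grammar (PCFG) whose size is linear in the number $T$ of training nodes. His reduction weights each subtree by its count $c$. We determine what happens when the weight is a fixed function $\varphi(c)$, assumed only to be eventually positive and to grow at most exponentially. Equivalent PCFGs of polynomial size exist for all corpora if and only if $\varphi$ is a finite nonnegative combination of the binomial coefficients $\binom ck$. Among weightings of order $o(c^2)$, Goodman's is the only one that qualifies, up to scale. Every other, including absolute discounting and the removal of subtrees seen once, needs size $2^{\Theta(T)}$ in the worst case, even if only sentence probabilities must be preserved. For these weightings we also construct corpora on which every PCFG smaller than $2^{\gamma T^{1/7}}$, for a constant $\gamma>0$, is at total variation distance $1-o(1)$ from the model. No complexity assumptions are used.

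## 1 Introduction

The DOP model of Scha (1990) and Bod (1993) uses every subtree of a parsed corpus as a grammar rule. Written out, this grammar is exponentially large. Goodman (1996) showed that it need not be written out, since eight context-free rules per training node generate the same trees with the same probabilities. Later all-subtrees parsers were built on his construction (Bod, 2003; Bansal and Klein, 2010).

Goodman's proof has one delicate step. A subtree that occurs $c$ times is treated as $c$ separate subtrees, so that the grammar never has to notice that they are identical. This is harmless when weight is proportional to count. However, statistical models of language seldom use raw counts. They discount them, dampen them, or drop rare events, and each of these operations invalidates the step. One might hope that a cleverer grammar would repair it.

In this paper, we find exactly when a repair is possible, for any fixed weighting that is eventually positive and at most exponential. We first extend the reduction to finite nonnegative combinations of binomial coefficients. Next, we prove two inequalities satisfied by the sentence probabilities of every small PCFG, whatever trees it uses. We then give a corpus on which every other weighting violates one of them. In particular, subtracting a fixed discount from the counts, however small, raises the worst-case grammar size from linear to exponential. Finally, we give a second corpus on which small PCFGs fail on nearly all of the discounted model's probability mass.

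To our knowledge, these are the first superpolynomial lower bounds on PCFG reductions of all-subtrees models, and the first characterization of the count weightings that admit one of polynomial size.

## 2 Previous Research

A *corpus* is a multiset of ordered trees with a designated start label. Internal nodes carry non-terminal labels and have one or two children, and leaves carry terminals. The size of the corpus is its number of internal nodes.

A *subtree* is a connected piece of a tree that has at least one production and contains all or none of the children of each of its nodes. Its non-terminal leaves are *open*. Its *count* is the number of corpus nodes at which it occurs. Beginning with the start label, the DOP model fills each open node with a subtree having that root label, chosen in proportion to its count. The probability of a tree or sentence is the sum over its derivations.

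For example, the corpus consisting of $(S\,(A\,a)\,(B\,b))$ and $(S\,(A\,a)\,(B\,d))$ has six distinct subtrees headed by $S$. The two that leave $B$ open have probability $\frac28$ each, and the other four have probability $\frac18$. If repetitions were ignored, all six would have probability $\frac16$.

Goodman (2003), Bod (2003), and Bansal and Klein (2010) adapt the reduction to other weights. In these variants, the weight of a subtree is still a sum over its occurrences. Bod (2000) smooths and restricts the subtrees, and works with an explicit sample of them. He reports an argument of Sima'an (1999) that restrictions on size or lexicalization greatly enlarge the reduced grammar. Sangati and Zuidema (2011) keep an explicit set of maximal recurring subtrees. None of this work bounds the size of arbitrary equivalent PCFGs. The NP-hardness theorem of Sima'an (1996) concerns a different task, that of finding the most probable parse.

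The closest lower bound we know is due to Mengel and Vinall-Smeeth (2024). They show that unambiguous grammars for a language of intersecting pairs of sets have exponential size. Such a grammar must count a string once although it has several witnesses, which resembles ignoring repetitions. We must also handle ambiguous grammars, real weights, approximation, and general functions of the number of witnesses. Like them, we cut derivations at a balanced node, a standard device also used for sum-product networks (Martens and Medabalimi, 2014).

Our main inequality descends from the corruption lemma of Razborov (1992). As sharpened by Braun et al. (2012), that lemma says that the weight of a large rectangle cannot drop appreciably from intersection size zero to size one. Klauck (2010) compares further intersection sizes. We borrow Razborov's method of conditioning to make two sides independent. We need differences of every order, and partitions that vary from term to term, so we give complete proofs.

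## 3 Reduction of Weighted DOP to PCFG

We begin with some terminology. A *weighting* is a function $\varphi:\{0,1,2,\dots\}\to[0,\infty)$ with $\varphi(0)=0$, for which there are integers $c_0\ge1$ and $\Gamma\ge2$ such that
$$\varphi(c)>0\ \text{ for } c\ge c_0,\qquad \varphi(c)\le\Gamma^c\ \text{ for all } c .$$
The *$\varphi$-model* gives a subtree with root $A$ and count $c$ the probability $\varphi(c)/Z_A$. Here $Z_A$ is the total weight of the distinct subtrees headed by $A$. If $Z_A=0$, then $A$ generates nothing. Throughout, $\varphi$ is fixed and constants may depend on it.

The size of a PCFG is the number of symbols in its rules. We allow long, unary and empty rules, and we allow the rule probabilities of a non-terminal to sum to less than one. We use both of Goodman's senses of equivalence. A PCFG is *string equivalent* to a model if it gives each sentence the same probability. It is *tree equivalent* if, after its non-terminals are mapped to corpus labels, it gives each tree the same total probability.

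Let $\mathrm{str}_\varphi(T)$ and $\mathrm{tree}_\varphi(T)$ be the smallest sizes that suffice, in the two senses, for every corpus of size at most $T$. Clearly $\mathrm{str}_\varphi\le\mathrm{tree}_\varphi$.

These sizes turn out to be governed by the coefficients in Newton's expansion of $\varphi$:
$$\varphi(c)=\sum_{k\ge1}\lambda_k\binom ck,\qquad \lambda_k=\sum_{c=0}^k(-1)^{k-c}\binom kc\varphi(c).$$

**Theorem 1.** *Let $\varphi$ be a weighting.*

*(a) If all $\lambda_k\ge0$ and $\lambda_d$ is the last nonzero coefficient, then $\mathrm{tree}_\varphi(T)=\Theta(T^d)$.*

*(b) If some $\lambda_k<0$, then $\mathrm{str}_\varphi(T)$ and $\mathrm{tree}_\varphi(T)$ are both $2^{\Theta(T)}$. For some constant $\epsilon>0$, the lower bound holds even if sentence probabilities may have relative error $\epsilon$.*

*(c) If infinitely many $\lambda_k$ are nonzero, then $\mathrm{str}_\varphi(T)$ grows faster than every polynomial.*

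*The lower bounds use corpora with three non-terminals and four terminals.*

Every weighting falls under at least one case, so polynomial size is possible exactly in case (a). Suppose that $\varphi(c)=o(c^2)$ and no coefficient is negative. Then $\lambda_k=0$ for $k\ge2$, and $\varphi$ is proportional to $c$. Every other weighting of order $o(c^2)$ therefore falls under (b). Table 1 gives examples.

| Weighting | $\varphi(c)$ for $c\ge1$ | Deciding coefficient | $\mathrm{tree}_\varphi(T)$ |
|---|---|---|---|
| Raw counts | $c$ | $\lambda_1=1$ | $\Theta(T)$ |
| Squared counts | $c^2$ | $\lambda_2=2$ | $\Theta(T^2)$ |
| Repetitions ignored | $1$ | $\lambda_2=-1$ | $2^{\Theta(T)}$ |
| Dampened counts | $\sqrt c$ | $\lambda_2=\sqrt2-2$ | $2^{\Theta(T)}$ |
| Discount $0<D\le1$ | $c-D$ | $\lambda_3=-D$ | $2^{\Theta(T)}$ |
| Singletons dropped | $c$ if $c\ge2$, else $0$ | $\lambda_3=-3$ | $2^{\Theta(T)}$ |

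*Table 1: Worst-case PCFG size for six weightings*

Our second theorem permits errors of any size on any sentences.

**Theorem 2.** *Let $\varphi$ be a weighting with some $\lambda_k<0$. There is a $\gamma>0$ such that, for every large $T$, some corpus of size at most $T$ has the following property. Its $\varphi$-model is a probability distribution $P$ on sentences of length at most $T^2$, and every PCFG $G$ of size at most $2^{\gamma T^{1/7}}$ satisfies*
$$\sum_z\min\{P(z),P_G(z)\}\le2^{-\gamma T^{1/7}} .$$
*The number of non-terminals in this corpus grows with $T$.*

We now prove the upper bounds in Theorem 1. A corpus has at most $T2^T$ subtrees. Giving each one private non-terminals for its non-root internal nodes yields a tree equivalent PCFG of size $2^{O(T)}$, whatever $\varphi$ is.

For case (a), we index Goodman's non-terminals by sets of nodes. For a nonempty set $J$ of at most $d$ nodes, let $n_J$ be the number of subtrees that occur at every node of $J$. This is zero unless the nodes are internal and share a production. If they share $A\to BC$, let $J'$ and $J''$ be the sets of their left and right children. Then
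$$n_J=(n_{J'}+1)(n_{J''}+1).$$
For two nodes, this is the recursion of Collins and Duffy (2001).

Give the right hand sides $BC$, $B_{J'}C$, $BC_{J''}$ and $B_{J'}C_{J''}$ the multiplicities $1$, $n_{J'}$, $n_{J''}$ and $n_{J'}n_{J''}$. For each right hand side $\tau$ of multiplicity $n(\tau)>0$, create the rules
$$A_J\to\tau\quad\bigl(n(\tau)/n_J\bigr),\qquad\qquad A\to\tau\quad\bigl(\lambda_{|J|}\,n(\tau)/Z_A\bigr).$$
The second is omitted if $Z_A=0$. Unary productions are treated in the same way, and identical rules have their probabilities added.

By induction on depth, $A_J$ generates each subtree common to $J$ with probability $1/n_J$, because the multiplicity cancels the probabilities contributed by the children. For the same reason, the rules for $A$ that come from $J$ generate each such subtree with probability $\lambda_{|J|}/Z_A$. A subtree of count $c$ is common to $\binom cj$ sets of size $j$. Its total probability is thus $\sum_j\lambda_j\binom cj/Z_A=\varphi(c)/Z_A$, as required. There are at most eight rules per set, so the size is $O(T^d)$.

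## 4 Analysis of Small PCFGs

Let $m\ge2$. We divide a string $w\in\{0,1\}^{3m}$ into the $m$ *triples* $(w_i,w_{m+i},w_{2m+i})$. A triple is *full* if it equals $111$, and $c(w)$ is the number of full triples. Our corpora will make $c(w)$ the count of a subtree.

A *split product* is a function
$$R(w)=a(w_I)\,b(w_{I^c}),$$
where $a,b\ge0$ and the set $I$ contains one or two positions of every triple. Different products may use different sets $I$. A split product remains one if we multiply it by nonnegative functions of single positions, or fix the values of some triples.

**Lemma 1.** *Let $G$ be a PCFG of size $s$, let $u,v$ be fixed strings, and let $n=|u|+3m+|v|$. As a function of $w$, the probability that $G$ generates $uwv$ is a sum of $O(sn^2)$ split products. So is the probability that $G$ generates a sentence beginning with $uwv$.*

*Proof.* Break up long rules, so that there are $O(s)$ non-terminals and each node has at most two children. Call a node of a derivation tree *heavy* if it dominates at least $m$ positions of $w$. Walk down from the root, always taking the leftmost heavy child, until there is none. The last node dominates between $m$ and $2m-2$ consecutive positions of $w$, and hence one or two positions of every triple.

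Classify derivations by the label of this node and by the interval $[i,j]$ of positions of $uwv$ that it dominates. There are $O(sn^2)$ classes. Cutting at the node gives an inner tree and an outer tree with a hole.

Within a class, the two trees are constrained separately. The inner tree must yield symbols $i$ through $j$, and its root must have no heavy child. The outer tree must yield the other symbols, and the walk must reach its hole. For prefixes, we also allow an arbitrary continuation after the hole and symbol $n$, and, if $j=n$, at the end of the inner yield.

The probability of the class is therefore an inner sum times an outer sum. If either factor is identically zero, discard the class. Otherwise both factors are finite, since their product is at most one. ∎

Let $\mathbb E_c$ be the average over all $w$ with $c(w)=c$. Fix $k\ge1$, assume $m\ge2k$, and write
$$D(F)=\sum_{c=0}^k(-1)^{k-c}\binom kc\,\mathbb E_cF,\qquad \langle F\rangle=\sum_{c=0}^k\mathbb E_cF .$$
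The function $\varphi(c(w))$ has $D=\lambda_k$. We will show that $D$ cannot be appreciably negative on a sum of few split products.

We first put $D(R)$ in a convenient form. Let $x_i$ be the conjunction of the bits of triple $i$ that lie in $I$, and let $y_i$ be the conjunction of its other bits. Given $(x,y)$, the strings $w_I$ and $w_{I^c}$ are independent and uniform over their possible values. We may therefore replace the two factors of $R$ by their conditional averages, written $a(x)$ and $b(y)$.

A full triple has $x_iy_i=11$. A uniformly random non-full triple induces a distribution $\mu_i$ on the pairs $00,01,10$, giving each probability at least $\frac17$. We can sample $\mu_i$ by first choosing a *state*:

- With probability $\frac17$, the coordinate is *$x$-free*: $x_i$ is uniform and $y_i=0$.
- With probability $\frac17$, it is *$y$-free*: $y_i$ is uniform and $x_i=0$.
- Otherwise, the state is one of the fixed pairs $00,01,10$, chosen with the probabilities left over.

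Choose a uniformly random set $K$ of $k$ coordinates, and independent states outside $K$. For $u\in\{0,1\}^K$, let $\alpha(u)$ be the mean of $a(x)$ given these states and $x_K=u$. Define $\beta(v)$ from $b$ in the same way. Given the states, $x$ and $y$ are independent outside $K$. Hence
$$D(R)=\mathbb E\,\Lambda,\qquad \Lambda=\sum_{u,v}\alpha(u)\beta(v)\prod_{i\in K}(\mathbf 1_{11}-\mu_i)(u_i,v_i),\tag{1}$$
where $\mathbf 1_{11}$ is the point mass at $11$. Indeed, expanding the product gives $\binom kc$ terms of sign $(-1)^{k-c}$ in which a uniformly random set of $c$ triples is full.

**Lemma 2.** *There is a constant $H$, depending only on $k$, with the following property. For every split product $R$ and every $\eta>0$, there is a function $h_R$ with values in $[0,1]$ such that*
$$D(R)\ge-H\,\langle R\,(\eta+h_R)\rangle,\qquad \langle h_R\rangle\le e^{-\eta^2m/4}.$$

*Proof.* For $i\in K$, let $u^i$ be $u$ with bit $i$ flipped, and put
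$$\alpha_i=\sum_{u:\,u_i=0}\alpha(u),\qquad \partial_i\alpha=\sum_{u:\,u_i=0}|\alpha(u^i)-\alpha(u)| .$$
Define $\beta_i$ and $\partial_i\beta$ likewise, and let $e_i=\beta_i\,\partial_i\alpha+\alpha_i\,\partial_i\beta$. We first show that
$$\Lambda\ge-4\sum_{i\in K}e_i.\tag{2}$$

This is trivial if $\alpha$ or $\beta$ vanishes, so by scaling assume that each sums to one. The coefficients in (1) have absolute value at most one, and they sum to zero over the four values of $(u_i,v_i)$. We may thus subtract from each $\alpha(u)\beta(v)$ its value with $u_i$ and $v_i$ set to zero. The triangle inequality then gives
$$|\Lambda|\le\partial_i\alpha+2\alpha_i\,\partial_i\beta .$$
If some $\beta_i\ge\frac14$, this is at most $4e_i$. The case of some $\alpha_i\ge\frac14$ is symmetric.

In the remaining case, every $i$ has $\partial_i\alpha\ge1-2\alpha_i>\frac12$, and likewise $\partial_i\beta>\frac12$. The term of (1) in which $u$ and $v$ are all ones is nonnegative. Every other term has a zero somewhere, so
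$$\Lambda\ge-\sum_i(\alpha_i+\beta_i)\ge-2\sum_ie_i .$$
This proves (2).

To bound the mean of $\sum_i\beta_i\,\partial_i\alpha$, consider the following experiment. Choose a uniform set $K'$ of $k-1$ coordinates, and choose $x_{K'}=u'$ and $y_{K'}=v'$ uniformly. Choose states for the other $n=m-k+1$ coordinates. Let $\sigma$ denote all these choices, and finally sample the rest of $(x,y)$ from the states.

Put $\chi_i=2x_i-1$. If $i$ is $x$-free, then for $K=K'\cup\{i\}$ we have
$$\mathbb E[ab\chi_i\mid\sigma]=\tfrac12\bigl(\alpha(u',1)-\alpha(u',0)\bigr)\,\beta(v',0).$$
Let $s_i$ be the sign of this quantity when $i$ is $x$-free, and zero otherwise. Set $\zeta=\frac1n\sum_{i\notin K'}s_i\chi_i$. Coordinate $i$ is $x$-free with probability $\frac17$, independently of the other states, and there are $4^{k-1}$ pairs $(u',v')$. Therefore
$$\mathbb E\sum_{i\in K}\beta_i\,\partial_i\alpha=14k\,4^{k-1}\,\mathbb E[ab\zeta].\tag{3}$$

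Given $\sigma$, the $s_i$ are fixed and the $\chi_i$ of the $x$-free coordinates are independent fair signs. Hoeffding's inequality gives
$$\Pr(\zeta>\eta)\le e^{-\eta^2n/2}\le e^{-\eta^2m/4}.$$

Let $\rho$ be the law of $(x,y)$ in the experiment. Let $\omega$ be the measure on pairs $(x,y)$ that represents $\langle\cdot\rangle$. On $K'$, each pair other than $11$ has probability $\frac14$, which is at most $\frac74$ times its probability under $\mu_i$. Summing over the $2^{k-1}$ possible sets of full coordinates in $K'$ gives $\rho\le4^k\omega$. Define
$$h(x,y)=\Pr(\zeta>\eta\mid x,y)\,\frac{\rho(x,y)}{4^k\,\omega(x,y)},$$
with $h=0$ where $\rho=0$, and regard $h$ as a function of $w$. Then $0\le h\le1$ and $\langle h\rangle\le e^{-\eta^2m/4}$. Since $\zeta\le1$,
$$\mathbb E[ab\zeta]\le4^k\langle R\,(\eta+h)\rangle .$$

Exchanging $x$ and $y$ bounds the mean of $\sum_i\alpha_i\,\partial_i\beta$ in terms of a second function $h'$. Take $h_R=(h+h')/2$, and combine (1), (2) and (3). ∎

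Each product thus has only a small exceptional set. Unless there are exponentially many products, the union of these sets is also small.

**Lemma 3.** *If $\lambda_k<0$, there are $\gamma_0,\delta>0$ such that, for all large $m$, every sum $F$ of at most $2^{\gamma_0m}$ split products satisfies*
$$\bigl\langle\,|F(w)-\varphi(c(w))|\,\bigr\rangle\ge\delta .$$

*Proof.* Let $E$ be the left hand side, let $N$ be the number of products, and let $M=\max_{c\le k}\varphi(c)$. Apply Lemma 2 with $\eta\le1$ to each product, and put $h=\max_Rh_R$. Summing gives $D(F)\ge-H(\eta\langle F\rangle+\langle Fh\rangle)$. We also have
$$D(F)\le\lambda_k+2^kE,\qquad \langle F\rangle\le(k+1)M+E,\qquad \langle Fh\rangle\le MNe^{-\eta^2m/4}+E .$$
Together, these yield
$$|\lambda_k|\le(2^k+2H)E+H(k+1)M\eta+HMNe^{-\eta^2m/4}.$$
Fix $\eta$ so that the second term is at most $|\lambda_k|/3$. If $N\le e^{\eta^2m/8}$ and $m$ is large, the third term is also at most $|\lambda_k|/3$. Then $E\ge|\lambda_k|/(3(2^k+2H))$. ∎

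Positive coefficients are possible, but those of high order are expensive.

**Lemma 4.** *If a split product satisfies $R(w)\le M$ whenever $c(w)\le k$, then $|D(R)|=O(Mm^{-k/2})$, with a constant depending only on $k$.*

*Proof.* In one coordinate, write $\alpha'=\alpha(1)-\alpha(0)$ and $\beta'=\beta(1)-\beta(0)$. The bilinear form in (1) is then
$$(1-\mu_i(10))\,\alpha'\beta(0)+(1-\mu_i(01))\,\alpha(0)\beta'+\alpha'\beta' .$$
Applying this in every coordinate of $K$ gives
$$|\Lambda|\le\sum_{U\cup V=K}|\Delta_U\alpha|\,|\Delta_V\beta|,\tag{4}$$
where $\Delta_U$ is the iterated difference in the coordinates $U$, evaluated at zero.

Let $a^*$ be the maximum of $a(x)$ over all $x$ that are arbitrary on $K$ and consistent with the states elsewhere. Define $b^*$ likewise. No state permits $11$, so $a^*b^*\le M$.

We claim that, for a uniformly random $p$-element subset $U$ of $K$,
$$\mathbb E\,(\Delta_U\alpha/a^*)^2\le28^p\Big/\binom{m-k+p}{p},\tag{5}$$
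where $0/0$ is read as zero. Fix $K\setminus U$, and choose states for all the other $m-k+p$ coordinates. Let $f$ be $a$ as a function of the $x$-free coordinates, with $x=0$ on $K\setminus U$.

If all of $U$ is $x$-free, then $\Delta_U\alpha=2^p\hat f(U)$, where $\hat f(U)=\mathbb E[f\prod_{i\in U}\chi_i]$. The number $a^*$ is the same for all such $U$, and it bounds $f$. Parseval's identity therefore gives $\sum_U\hat f(U)^2\le(a^*)^2$. The event that all of $U$ is $x$-free has probability $7^{-p}$ and is independent of the states outside $K$. This proves (5), and the same bound holds for $\beta$.

Now group the $3^k$ terms of (4) by $p=|U|$ and $q=|V|$. By Cauchy–Schwarz and (5), each group has mean $O(Mm^{-(p+q)/2})$. Since $p+q\ge k$, the lemma follows. ∎

## 5 A Corpus with No Small PCFG

We now build a corpus of size $O(m)$ whose sentence probabilities reveal $\varphi(c(w))$. There are two obstacles. Using a separate training tree for each triple would take $m^2$ nodes, so we use $m$ overlapping pieces of one tree. Also, a sentence has many derivations, so we add trees that make all but one of them negligible.

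The non-terminals are $S$, $X$ and $Y$, with $S$ the start label. The terminals are $0$, $1$, $\#$ and $\diamond$. The corpus has three parts.

1. The *main tree* has a right-branching spine of $4m-1$ productions $S\to XS$, ending in $S\to\#$. The $X$ under the $p$th spine node has the child $\#$ if $m$ divides $p$, and the child $0$ otherwise.
2. There are $c_0$ copies of the tree $S\to\diamond$.
3. There are $c_0$ copies of a *ballast tree*. It begins with $S\to YX$, continues with $L$ productions $X\to YX$, and ends in $X\to1$. Every $Y$ has the child $\#$.

Consider the subtrees that contain the ballast spine from its top $X$ down to the terminal $1$. There are $2^L$ of them headed by $X$, and $2^{L+1}$ headed by $S$. Each has count exactly $c_0$, so
$$Z_S,\ Z_X\ \ge\ 2^L\varphi(c_0).$$

**Lemma 5.** *For a suitable $L=O(m)$, there are $\kappa,\pi>0$ such that every $w\in\{0,1\}^{3m}$ satisfies*
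$$P(w\diamond)=\kappa\,\pi^{\sum_qw_q}\,\bigl(\varphi(c(w))+r(w)\bigr),\qquad 0\le r(w)\le2^{-m}.$$

*Proof.* The sentence contains no $\#$, so its parse can use only $S\to XS$, $X\to0$, $X\to1$ and $S\to\diamond$. There is one such tree. A derivation of it is determined by the set of nodes at which it is cut into subtrees.

Neither $X\to1$ nor $S\to\diamond$ occurs directly below $S\to XS$ in the corpus. Cuts at those nodes are therefore forced. The pieces they cut off have probabilities $\pi=\varphi(c_0)/Z_X$ and $\varphi(c_0)/Z_S$. Put $\kappa=\varphi(c_0)/Z_S^2$.

If there are no other cuts, the top piece has $3m$ spine productions, and its $q$th $X$ is open exactly when $w_q=1$. It can occur in the main tree only at an offset $j\in\{0,\dots,m-1\}$. At that offset, the three productions $X\to\#$ fall at positions $m-j$, $2m-j$ and $3m-j$. The piece occurs there exactly when those positions are open, that is, when triple $m-j$ is full. Its count is thus $c(w)$, which gives the main term.

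There are at most $2^{6m}$ other derivations. Each contains the forced pieces, a top piece, and at least one further piece. The last two use only $S\to XS$ and $X\to0$, so each has count at most $4m$ and weight at most $\Gamma^{4m}$. Any remaining pieces have probability at most one. Hence
$$r(w)\le\frac{2^{6m}\,\Gamma^{8m}}{2^L\varphi(c_0)},$$
which is at most $2^{-m}$ for a suitable $L=O(m)$. ∎

We can now finish the proof of Theorem 1. Given $T$, take the largest $m$ for which this corpus has size at most $T$, so that $m=\Theta(T)$. For a PCFG $G$ of size $s$, put
$$F(w)=P_G(w\diamond)\big/\bigl(\kappa\,\pi^{\sum_qw_q}\bigr).$$
By Lemma 1, $F$ is a sum of $O(sm^2)$ split products. Let $M=\max_{c\le k}\varphi(c)$ for the $k$ under discussion.

For (b), let $\lambda_k<0$, and suppose that $G$ has relative error at most $\epsilon$. Lemma 5 gives
$$\bigl\langle\,|F(w)-\varphi(c(w))|\,\bigr\rangle\le(k+1)\bigl(\epsilon(M+1)+2^{-m}\bigr).$$
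For a small constant $\epsilon$ and large $m$, this is below $\delta$. By Lemma 3 there are more than $2^{\gamma_0m}$ products, so $s=2^{\Omega(T)}$.

For (c), let $G$ be string equivalent and let $\lambda_k\ne0$. Then $|D(F)|\ge|\lambda_k|-2^{k-m}$. The products are nonnegative, so each is at most $M+1$ wherever $c(w)\le k$. By Lemma 4 there are $\Omega(m^{k/2})$ of them, and $s=\Omega(T^{k/2-2})$. This holds for arbitrarily large $k$.

For (a), let $G$ be tree equivalent. Take $w=xy1^m$, where $x,y\in\{0,1\}^m$ are also viewed as sets. Summing over the non-terminal at spine node $m+1$ shows that the matrix
$$F(x,y)=\varphi(|x\cap y|)+r(xy1^m)$$
has rank at most $s$. For sets $U,V$ of size $d$, form
$$\tilde F(U,V)=\sum_{x\subseteq U}\ \sum_{y\subseteq V}(-1)^{|U\setminus x|+|V\setminus y|}F(x,y).$$
This operation does not increase rank. Since $\varphi(|x\cap y|)=\sum_{\emptyset\ne J\subseteq x\cap y}\lambda_{|J|}$, Möbius inversion shows that $\tilde F$ is $\lambda_d$ times the identity, up to errors of at most $4^d2^{-m}$ per entry. For large $m$ it is strictly diagonally dominant. Thus $s\ge\binom md=\Omega(T^d)$. ∎

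## 6 Analysis of Typical Sentences

The sentences of the last section have very low probability, so a grammar could get them wrong and still be a good model. To prove Theorem 2, we need a corpus that generates hard strings routinely.

Assume that $\lambda_k<0$. Let $g$ be large, let $m=g^3$, and let $\nu$ be the distribution on $\{0,1\}^{3m}$ under which each bit is independently $1$ with probability $1/g$. The expected number of full triples is one. We first transfer Lemma 3 to this distribution.

**Lemma 6.** *There is a $\delta'>0$ such that, for all large $g$, every sum $F$ of at most $2^{\gamma_0g}$ split products satisfies $\mathbb E_\nu|F(w)-\varphi(c(w))|\ge\delta'$.*

*Proof.* A triple is full with probability $1/m$, and takes each of its seven other values with probability at least $(g-1)/m$. We can therefore sample it as follows. With probability $(7g-6)/m$, call it *live*. A live triple is full with probability $1/(7g-6)$, and is otherwise uniform on the seven other values. A triple that is not live takes a non-full value, with the probabilities left over.

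With probability $1-o(1)$, the number of live triples lies between $6g$ and $8g$. Fix such a live set and the values of the other triples. Then $c(w)$ is binomial with mean bounded between two positive constants, so each value $0,\dots,k$ has probability bounded away from zero. Given $c(w)=c$, the live triples are uniform among the assignments with $c$ full triples. Apply Lemma 3 to the live triples, and average. ∎

The new corpus has three parts, whose trees have different root labels. Its start label is $W_1$.

1. There are trees $t_1,\dots,t_m$. Each has the spine $S_q\to XS_{q+1}$ for $1\le q<3m$, ending in $S_{3m}\to X$. We call the $X$ nodes *slots*. In $t_i$, the three slots of triple $i$ hold the *marker* $X\to2$. Every other slot holds the chain $X\to Y_1\to\cdots\to Y_{g-2}\to0$.
2. There are $c_0$ copies of the ballast tree of Section 5, taken from its top $X$ downward. Its other internal nodes receive distinct new labels, the same in every copy.
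3. There are $c_0$ copies of a *frame*, with productions $W_j\to S_1V_j$ for $1\le j\le g$, $V_j\to\diamond\,W_{j+1}$ for $j<g$, and $V_g\to\diamond$. Each $S_1$ in the frame has the child $\#$.

Outside the ballast, there are $g$ distinct subtrees headed by $X$, each of count at most $3m^2$. We can thus choose $L=O(m^2)$ so that an open $X$ is filled from the ballast with probability at least $1-m^{-2}$. When that happens, its yield must be $\#^L1$.

The corpus has size $\Theta(g^7)$. No label is recursive, and for large $g$ every label has positive total weight. The model is therefore a probability distribution, on sentences of length $O(gmL)=O(g^{10})$.

From now on, we delete every $\#$ from every sentence. All subtrees headed by a given $W_j$ or $V_j$ have count $c_0$ and are equally likely. Consequently, the $g$ nodes $S_1$ of the frame are left open independently, each with probability $\frac12$. A sentence thus has the form $z_1\diamond\cdots z_g\diamond$, where the *blocks* $z_j$ are independent and have a common distribution $p$.

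**Lemma 7.** *There is a number $\kappa$, bounded away from zero as $g$ grows, such that*
$$\sum_{w\in\{0,1\}^{3m}}\bigl|\,p(w)-\kappa\,\nu(w)\,\varphi(c(w))\,\bigr|=o(1).$$

*Proof.* Call a subtree headed by $S_1$ *long* if it has all $3m$ slots. If it has no marker, there are $g$ choices at each slot: the slot is open, or it holds one of $g-1$ pieces of the chain. Let $w$ record the open slots. There are $g^{3m}\nu(w)$ choices with pattern $w$, and each has count $c(w)$.

There are also $m\cdot7g^{3m-3}=7g^{3m}$ long subtrees with a marker, each of count one. The long subtrees therefore have total weight $Ag^{3m}$, where
$$A=\mathbb E_\nu\,\varphi(c(w))+7\varphi(1).$$
We have $\varphi(c_0)\Pr_\nu(c(w)=c_0)\le A\le e^{\Gamma}+7\varphi(1)$, so $A$ lies between two positive constants.

Next consider the subtrees with $\ell=3m-j$ slots, where $1\le j<3m$. Let $n_i$ be the number of slots of triple $i$ among the first $\ell$. At most $j$ triples have lost a slot, so $\sum_ig^{-n_i}\le1+j$.

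If the $\ell$ slots are filled uniformly without markers, the count is a sum of independent indicators with means $g^{-n_i}$. The mean of $\Gamma^{\text{count}}$ is then at most $e^{\Gamma(1+j)}$. The subtrees with markers have count one, and there are at most $8g^\ell(1+j)$ of them. All these shorter subtrees together have weight at most
$$g^{3m}\sum_{j\ge1}g^{-j}\Bigl(e^{\Gamma(1+j)}+8\varphi(1)(1+j)\Bigr)=O(g^{3m-1}).$$
The only other subtree headed by $S_1$ is $S_1\to\#$. Its weight is at most $\Gamma^{c_0g}=o(g^{3m})$.

Hence, with probability $1-o(1)$, an open $S_1$ receives a long subtree and all its open slots are filled from the ballast. A long subtree with pattern $w$ and no marker then yields $w$. One with a marker yields a string containing $2$. If $S_1$ is not left open, the block is empty. The lemma follows with $\kappa=1/(2A)$. ∎

We can now prove Theorem 2. Let $G$ have size at most $2^{\gamma_0g/2}$. Deleting $\#$ from its rules does not increase its size, and deleting $\#$ from both distributions does not decrease $\sum_z\min\{P(z),P_G(z)\}$. We may therefore assume that this has been done.

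Let $Q(u)$ be the probability that $G$ generates a sentence beginning with $u$. Consider a prefix $u=z_1\diamond\cdots z_{j-1}\diamond$ that the model can produce and that has $Q(u)>0$. For strings $z$ without $\diamond$, define
$$q_u(z)=Q(uz\diamond)/Q(u).$$
These numbers sum to at most one.

The length of $u$ is polynomial in $g$. By Lemma 1, the function $q_u(w)/(\kappa\nu(w))$ on $\{0,1\}^{3m}$ is thus a sum of at most $2^{\gamma_0g}$ split products when $g$ is large. Lemmas 6 and 7 now give a constant $\delta''>0$, independent of $u$ and $G$, such that
$$\sum_z|p(z)-q_u(z)|\ge\delta''.$$
In other words, the grammar mispredicts each block by a constant amount, whatever has come before.

By Cauchy–Schwarz,
$$\Bigl(\sum_z|p(z)-q_u(z)|\Bigr)^2\le4\sum_z\Bigl(\sqrt{p(z)}-\sqrt{q_u(z)}\Bigr)^2\le8\Bigl(1-\sum_z\sqrt{p(z)q_u(z)}\Bigr).$$
Hence $\sum_z\sqrt{p(z)q_u(z)}\le1-\delta''^2/8$.

Let $u_j$ be the prefix preceding block $j$. The product $\prod_jq_{u_j}(z_j)$ telescopes, and is at least the probability under $G$ of the whole sentence. Sentences with some $Q(u_j)=0$ contribute nothing. Summing over $z_g$ first, then $z_{g-1}$, and so on, we obtain
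$$\sum_z\min\{P(z),P_G(z)\}\le\sum_{z_1,\dots,z_g}\ \prod_{j=1}^g\sqrt{p(z_j)\,q_{u_j}(z_j)}\le\bigl(1-\delta''^2/8\bigr)^g .$$

Finally, take the largest $g$ for which the corpus has size at most $T$. Then $g=\Theta(T^{1/7})$, and the sentences have length $O(T^{10/7})$. ∎

## 7 Conclusion

We have determined how far Goodman's reduction extends among fixed count weightings that are eventually positive and at most exponential. A PCFG of polynomial size can weight a subtree by its occurrences, its pairs of occurrences, and so on up to a fixed order, and it can add such weights together. It cannot implement any other weighting on all corpora. Since discounts and cutoffs require a subtraction, they force exponential size in the worst case.

These are bounds on grammar size for specially constructed corpora with long sentences. They do not rule out other kinds of parsing algorithm, or good approximations on a particular treebank. Nor do they cover schemes such as Good–Turing, in which the weighting itself depends on the corpus.

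Two quantitative questions remain. We do not know whether the exponent $\frac17$ in Theorem 2 can be raised to one while sentences stay polynomially long. We also do not know the best exponent in Theorem 1(a) when only sentence probabilities must be preserved.

## References

Mohit Bansal and Dan Klein. 2010. Simple, accurate parsing with an all-fragments grammar. In *Proceedings of ACL*.

Rens Bod. 1993. Using an annotated corpus as a stochastic grammar. In *Proceedings of EACL*.

Rens Bod. 2000. Do all fragments count? arXiv:cs/0011040.

Rens Bod. 2003. An efficient implementation of a new DOP model. In *Proceedings of EACL*.

Gábor Braun, Samuel Fiorini, Sebastian Pokutta, and David Steurer. 2012. Approximation limits of linear programs (beyond hierarchies). In *Proceedings of FOCS*. arXiv:1204.0957.

Michael Collins and Nigel Duffy. 2001. Convolution kernels for natural language. In *Advances in Neural Information Processing Systems 14*.

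Joshua Goodman. 1996. Efficient algorithms for parsing the DOP model. In *Proceedings of EMNLP*. arXiv:cmp-lg/9604008.

Joshua Goodman. 2003. Efficient parsing of DOP with PCFG-reductions. In R. Bod, R. Scha, and K. Sima'an, editors, *Data-Oriented Parsing*. CSLI Publications.

Hartmut Klauck. 2010. A strong direct product theorem for disjointness. In *Proceedings of STOC*.

James Martens and Venkatesh Medabalimi. 2014. On the expressive efficiency of sum product networks. arXiv:1411.7717.

Stefan Mengel and Harry Vinall-Smeeth. 2024. A lower bound on unambiguous context free grammars via communication complexity. arXiv:2412.03199.

Alexander Razborov. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390.

Federico Sangati and Willem Zuidema. 2011. Accurate parsing with compact tree-substitution grammars: Double-DOP. In *Proceedings of EMNLP*.

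Remko Scha. 1990. Language theory and language technology; competence and performance. In *Computertoepassingen in de Neerlandistiek*. In Dutch.

Khalil Sima'an. 1996. Computational complexity of probabilistic disambiguation by means of tree-grammars. In *Proceedings of COLING*. arXiv:cmp-lg/9606019.

Khalil Sima'an. 1999. *Learning Efficient Disambiguation*. Ph.D. thesis. arXiv:cs/9906006.
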